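# The Resolution Limit of Gaussian Atoms under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract—Known guarantees for separating signed Gaussian pulses by atomic norm minimization require a gap proportional to the pulse width. For real coefficients, noise-free data and pulses on the real line, we show that under dense sampling the limit is set by the samples instead. Given any finite sample set, spread each sample over an area $2\pi$ of the time-frequency plane, without overlap. The height $\omega(\theta)$ of the resulting region gives the best constant in a pointwise Markov-Bernstein inequality, up to an additive constant. Where $\omega$ is large, the critical separation is $2\pi\kappa/\omega(\theta)$, where $\kappa\in[1,1.26]$ is the critical constant of the ideal low-pass filter. Both statements hold up to an arbitrarily small relative change in the area and in $\kappa$, uniformly over all sample sets.**

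## I. INTRODUCTION

The atomic norm extends $\ell_1$ regularization to continuously parameterized dictionaries [2]. A decomposition typically achieves this norm for all sign patterns only if its atoms are separated. For Fourier measurements with cutoff $f_c$, a separation of $2/f_c$ is sufficient [3], and so is $1.26/f_c$ [4], provided $f_c$ is large. Tang [1] used Markov-Bernstein inequalities to derive necessary separations for line spectra, spherical harmonics and tensors.

Translates of a Gaussian of width $\sigma$ are among the examples in [1], but no resolution limit is derived for them. The known sufficient conditions ask for a separation of order $\sigma$ [5], [6]. The closest result for nonuniform samples is that of Bernstein and Fernandez-Granda [7], who need such a separation and two samples near each pulse. Positive mixtures need no separation under a suitable weighting [8]. As for derivative bounds, Erdélyi [9] proved a Markov inequality of order $\sqrt n$ for sums of $n$ Gaussians, and Mhaskar [10] proved one in terms of the smallest gap between the centers.

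In this paper we attach to every finite sample set a local bandwidth $\omega(\theta)$, the height of a planar region called its droplet. Where $\omega$ is large, the atomic norm resolves Gaussian atoms as well as it resolves low-pass atoms with cutoff $\omega(\theta)$, and no better, up to an arbitrarily small slack. Throughout, coefficients are real, data are noise-free, and the parameter ranges over $\mathbb R$. Two special cases illustrate the result.

- For samples at spacing $s\ll\sigma$, extending a large multiple of $\sigma^2/s$ beyond the pulses, the critical separation is asymptotically $2\kappa s$. This lies between $2s$ and $2.52s$ and does not depend on $\sigma$.
- The best critical separation that $n$ samples can achieve near a point is asymptotically $\pi\kappa\sigma\sqrt{2/n}$.

Several of our tools come from elsewhere. Gaussian interpolants are known to approximate band-limited functions as the width grows [11]. The droplet is a quadrature domain [12]–[14], and such regions are known to govern spaces of holomorphic functions with prescribed zeros [15]. We use singular weights in the $\bar\partial$ equation as in [16], and Beurling's method of weak limits [17].

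Approximation alone cannot produce a dual certificate, which must touch $\pm1$ without overshooting. The additional ingredient is Theorem 1, which shows that the low-pass problem has a uniform margin at every separation above the critical one.

Section II defines the atoms and the droplet. Section III treats the low-pass problem. Section IV proves the Markov-Bernstein inequality and the resolution limit, and Section V concludes.

## II. GAUSSIAN ATOMS AND THEIR LOCAL BANDWIDTH

### A. Atoms and atomic decompositions

Let $\psi(t)=e^{-t^2/2}$, and let $T\subset\mathbb R$ be any set of $n$ sample points. The atoms are
$$a(\theta)=[\psi((t-\theta)/\sigma)]_{t\in T},\qquad\theta\in\mathbb R.$$
The atomic norm of the data produced by a measure $\mu^\star$ is the optimal value of
$$\text{minimize }\|\mu\|_{\rm TV}\quad\text{subject to}\quad\int a\,d\mu=\int a\,d\mu^\star,\tag{1}$$
where $\mu$ ranges over finite real measures on $\mathbb R$. Except in Corollary 1, we scale so that $\sigma=1$. The dual functions then form the real vector space
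$$\mathcal V=\operatorname{span}\{e^{t\theta-\theta^2/2}:t\in T\}.$$

**Definition 1.** A finite set $S=\{\theta_j\}$ is *resolvable* if every real measure $\mu^\star$ supported on $S$ solves (1). It is *uniquely resolvable* if $\mu^\star$ is always the only solution. A *certificate* for a set $S$, finite or not, and signs $\xi_j=\pm1$ is a real function $f$ with $|f|\le1$ on $\mathbb R$ and $f(\theta_j)=\xi_j$.

By duality, $S$ is resolvable if and only if $\mathcal V$ contains a certificate for every sign pattern [1, Proposition 1]. For uniqueness we use the excess
$$E_S(h)=|h|(\mathbb R\setminus S)-|h|(S).$$
We have $\|\mu^\star+h\|_{\rm TV}\ge\|\mu^\star\|_{\rm TV}+E_S(h)$. Hence $S$ is uniquely resolvable if $E_S(h)>0$ for every $h\ne0$ with $\int a\,dh=0$.

A set is *$\delta$-separated* if its distinct points are at least $\delta$ apart.

### B. The droplet of a sample set

Write $z=x+iy$, and let $D(x_0,R)$ denote an open disc. We use two facts from potential theory.

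First [12], for each $m>0$ there are a bounded open set $\Omega_m\supset T$ and a function $U_m\ge0$ that vanishes off $\Omega_m$ and satisfies
$$\Delta U_m=\mathbf 1_{\Omega_m}-2\pi m\sum_{t\in T}\delta_t\quad\text{in }\mathbb C.\tag{2}$$
The function $U_m+m\sum_t\log|z-t|$ is continuous. The set $\Omega_m$ is unique up to null sets and has area $2\pi mn$. One can picture it by pouring mass $2\pi m$ at each sample and letting it spread until its density is one.

Second, by the inner ball theorem of Gustafsson and Sakai [13], [14], $\Omega_m$ can be taken to be a union of open discs centered in the convex hull of $T$.

**Definition 2.** The set $\Omega_m$ is the *droplet* of $T$. Its height $\omega_m$ is defined by
$$\Omega_m=\{x+iy:|y|<\omega_m(x)\},\qquad\omega_m\ge0.$$
The *local bandwidth* is $\omega=\omega_1$.

Thus $\int\omega_m=\pi mn$. If $\omega_m(\theta)>0$, a limit of discs gives $D(x_0,R)\subset\Omega_m$, with $x_0$ real, whose closure contains $\theta\pm i\omega_m(\theta)$. In particular $R\ge\omega_m(\theta)$.

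**Lemma 1.** *If $D(x_0,R)\subset\Omega_m$ and $\lambda>1$, then $D(x_0,\lambda R)\subset\Omega_{\lambda^2m}$, and on this larger disc*
$$U_{\lambda^2m}(z)\ge\tfrac12\big(\lambda R-\max\{R,|z-x_0|\}\big)^2.$$

*Proof:* Let $v$ be the compactly supported radial solution of
$$\Delta v=\mathbf 1_{D(x_0,\lambda R)}-\lambda^2\mathbf 1_{D(x_0,R)}.$$
Its radial derivative is $(r^2-\lambda^2\min\{r,R\}^2)/(2r)$ for $r\le\lambda R$. This is nonpositive, and it is at most $r-\lambda R$ for $R\le r\le\lambda R$. So $v$ satisfies the stated bound.

The continuous function $U_{\lambda^2m}-\lambda^2U_m-v$ is superharmonic on $\Omega_m\cup D(x_0,\lambda R)$ by (2), and it is nonnegative elsewhere. By the minimum principle it is nonnegative everywhere. ∎

The next lemma computes the height for clustered and for evenly spread samples.

**Lemma 2.** *For $0<\eta<1$ there are $\ell_0,s_0,L_0>0$ such that the following hold for $1/2\le m\le2$.*

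1) *Always $\omega_m\le\sqrt{2mn}$. If $T$ lies within $\ell_0\sqrt n$ of $\theta$, then $\omega_m(\theta)\ge(1-\eta)\sqrt{2mn}$.*

2) *If $T$ is $s$-separated, then $\omega_m\le\pi m/s+2m$.*

3) *If $s\le s_0$ and $T$ meets every closed subinterval of length $s$ of $[\theta-L_0/s,\theta+L_0/s]$, then $\omega_m(\theta)\ge(1-\eta)\pi m/s$.*

*Proof:* A disc in $\Omega_m$ has area at most $2\pi mn$, which gives the upper bound in 1).

For 2), put $Y=\pi m/s+2m$. Let
$$v_t(z)=-m\log|z-t|-\tfrac m2(1-|z-t|^2)$$
on $D(t,1)$, and $v_t=0$ elsewhere. Then $v_t\ge0$ and $\Delta v_t=2m\mathbf 1_{D(t,1)}-2\pi m\delta_t$. Separation gives
$$\sum_t2m\mathbf 1_{D(t,1)}\le\phi(y):=2m\big(1+2\sqrt{1-y^2}/s\big)\mathbf 1_{|y|<1},$$
and $\int\phi=2Y$. Let $v(y)$ solve $v''=\mathbf 1_{|y|<Y}-\phi$ and vanish for $|y|\ge Y$. On $[0,Y]$, the derivative $v'$ is convex and vanishes at both ends, so $v\ge0$. The function $U_m-v-\sum_tv_t$ is subharmonic in $\Omega_m$ and nonpositive on its boundary. Hence $U_m=0$ for $|y|>Y$, and (2) gives $\omega_m\le Y$.

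For the lower bounds take $\theta=0$ and $r=1-\eta$. Let $D$ be a disc or a strip, with Green function $G_D(z,z_0)\sim\log(1/|z-z_0|)$. The minimum principle gives
$$U_m(z_0)\ge m\sum_{t\in T\cap D}G_D(t,z_0)-\frac1{2\pi}\int_DG_D(z,z_0)\,dx\,dy.\tag{3}$$

For 1), take $D=D(0,R)$, $R=\sqrt{2mn}$ and $z_0=irR$. As $\ell_0\to0$, the right side of (3) divided by $R^2$ tends uniformly to $\frac12\log\frac1r-\frac14(1-r^2)>0$.

For 3), take $D=\{|y|<R\}$, $R=\pi m/s$ and $z_0=irR$. The last term of (3) is $(1-r^2)R^2/2$, and $\int_{\mathbb R}G_D(x,z_0)\,dx=\pi(1-r)R$. The quantity $s\sum_tG_D(t,z_0)$ dominates a Riemann sum for this integral. In units of $R$, the mesh tends to zero as $s_0\to0$, and the range tends to infinity as $L_0\to\infty$. So the right side of (3) is at least $(\frac12(1-r)^2-o(1))R^2>0$.

In both cases $z_0\in\Omega_m$. ∎

## III. SUFFICIENT CONDITIONS FOR LOW-PASS ATOMS

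### A. The critical constant

Write $\hat f(y)=\int f(\theta)e^{-iy\theta}d\theta$. Let $B_w$ be the space of bounded real functions with spectrum in $[-w,w]$. Its elements are entire of exponential type at most $w$ and satisfy the Bernstein-Szegő inequality [18]
$$f'^2+w^2f^2\le w^2\|f\|_\infty^2.\tag{4}$$
Its closed balls are compact for locally uniform convergence of all derivatives.

**Definition 3.** The *critical constant* $\kappa$ is the infimum of all $k$ such that every finite $2\pi k$-separated set, with every sign pattern, has a certificate in $B_1$.

By compactness, infinite $2\pi k$-separated sets also have certificates when $k>\kappa$. We have
$$1\le\kappa\le1.26.\tag{5}$$
For the upper bound, [4] shows that on a circle of length one, separation $1.26/f_c$ gives exact recovery from the frequencies $-f_c,\dots,f_c$ when $f_c\ge10^3$. Place the given finite set on a long circle, rescale the dual polynomial, and take its real part.

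For the lower bound, suppose that a certificate $f\in B_1$ equals $-1$ at $0$ and $1$ on the rest of $\delta\mathbb Z$. Then $1-f$ is nonzero and has double zeros on $\delta\mathbb Z\setminus\{0\}$. Jensen's formula gives $4/\delta\le2/\pi$, that is, $\delta\ge2\pi$.

### B. A uniform margin above the critical separation

For a finite real measure $h$, define
$$\|h\|_*=\sup\Big\{\int\varphi\,dh:\ |\varphi|,|\varphi'|,|\varphi''|\le1\Big\}.$$
Fix $0\le\chi\in C_c^\infty(-1,1)$ whose integer translates $\chi_l=\chi(\cdot-l)$ sum to one. Put
$$N_l(h)=\|\chi_lh\|_*,\qquad N(h)=\sum_lN_l(h).$$
Then $\|h\|_*\le N(h)\le\|h\|_{\rm TV}$, and
$$\Big|\int\varphi\,dh\Big|\le C\sum_lN_l(h)\,\|\varphi\|_{C^2[l-2,l+2]}.\tag{6}$$

**Theorem 1.** *Let $\delta>2\pi\kappa$ and $b>1$. There is $c_0\in(0,1]$ such that*
$$E_S(h)\ge c_0\|h\|_*$$
*for every $\delta$-separated set $S$ and every finite real measure $h$ with $\hat h=0$ on $[-b,b]$.*

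*Proof:* Otherwise there are such sets $S_\nu$ and measures $h_\nu$ with $E_{S_\nu}(h_\nu)<N(h_\nu)/\nu$. We extract a nonzero limit and then show that it vanishes.

Fix a strictly positive $p\in B_{b-1}$ with $p,p',p''=O(|\theta|^{-4})$. For example, convolve $(\sin u/u)^4$, where $u=(b-1)\theta/4$, with $\mathbf 1_{[0,1]}$. Let $p_l=p(\cdot-l)$.

*Step 1: localization.* Give each point of $S_\nu$ the sign opposite to the mass of $h_\nu$ there, choosing arbitrarily if that mass is zero. Let $f_\nu\in B_1$ be a certificate for these signs. Let $\rho_\nu\ge0$ be the restriction of $|h_\nu|-f_\nu h_\nu$ to $\mathbb R\setminus S_\nu$. Since $h_\nu$ annihilates $f_\nu$ and $p_lf_\nu$,
$$E_{S_\nu}(h_\nu)=\rho_\nu(\mathbb R),\qquad E_{S_\nu}(p_lh_\nu)=\int p_l\,d\rho_\nu.$$
Therefore the nonnegative numbers
$$\nu\int p_l\,d\rho_\nu+\sum_{l'}\frac{N_{l'}(h_\nu)}{(1+|l-l'|)^2}$$
have sum over $l$ at most $CN(h_\nu)$. For some $l$ with $N_l(h_\nu)>0$, the $l$th number is thus at most $CN_l(h_\nu)$. After translating and normalizing,
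$$N_0(h_\nu)=1,\qquad N_l(h_\nu)\le C(1+|l|)^2,\qquad\int p\,d\rho_\nu\to0.\tag{7}$$

Pass to a subsequence along which $h_\nu$ converges to a distribution $h$, the functions $f_\nu$ converge locally, and the signed sets $S_\nu$ converge locally to a $\delta$-separated set $S$ with signs $\xi$. The set $S$ may be empty. By (6) and (7), convergence extends to smooth test functions that are $O(|\theta|^{-4})$ together with two derivatives. In particular,
$$\langle h,pg\rangle=0\qquad\text{for all }g\in B_1.\tag{8}$$

*Step 2: $h\ne0$.* Let $\theta_\nu$ be the point of $S_\nu$ in $(-1,1)$ if there is one, and $0$ otherwise. We may assume that $\theta_\nu$ converges. The function $k_\nu=(\theta-\theta_\nu)^2\chi$ vanishes on $S_\nu$, so
$$\int k_\nu\,d|h_\nu|=\int k_\nu\,d\rho_\nu+\langle h_\nu,k_\nu f_\nu\rangle.$$
Taylor's formula at $\theta_\nu$ gives
$$1=N_0(h_\nu)\le|\langle h_\nu,\chi\rangle|+|\langle h_\nu,(\theta-\theta_\nu)\chi\rangle|+\int k_\nu\,d|h_\nu|.$$
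If $h$ were zero, the right side would tend to zero by (7).

*Step 3: a variational inequality.* Let $G$ be any smooth certificate for $(S,\xi)$ with two bounded derivatives. We claim that
$$\langle h,pG\rangle\le0.\tag{9}$$
Take a smooth cutoff $0\le\zeta\le1$, equal to one on $[-L,L]$, with compact support and $C^2$ norm bounded independently of $L$. For large $\nu$, choose smooth maps $\tau_\nu$ that tend to the identity in $C^2$ and send each point of $S_\nu\cap\operatorname{supp}\zeta$ to its limit in $S$. Then
$$G_\nu=\zeta\,(G\circ\tau_\nu)+(1-\zeta)f_\nu$$
is a certificate for the signed set $S_\nu$. By the choice of signs, $\langle h_\nu,pG_\nu\rangle\le E_{S_\nu}(ph_\nu)\to0$. By (6) and (7), the tails beyond $L$ contribute $O(1/L)$. Letting $\nu\to\infty$ and then $L\to\infty$ proves (9).

*Step 4: moving the points.* Let $\mathcal C$ be the nonempty compact convex set of certificates for $(S,\xi)$ in $B_1$. Fix a real $v\in C_c^\infty(\mathbb R)$. For small $\epsilon>0$, the points $\theta_j+\epsilon v(\theta_j)$ still have separation greater than $2\pi\kappa$. They therefore have a certificate $g_\epsilon\in B_1$ with signs $\xi_j$.

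The function $G_\epsilon(\theta)=g_\epsilon(\theta+\epsilon v(\theta))$ is a certificate for $(S,\xi)$. By (8) and (9),
$$\langle h,p(G_\epsilon-g_\epsilon)/\epsilon\rangle\le0.$$
Along a sequence $\epsilon\to0$, the functions $g_\epsilon$ converge to some $g\in\mathcal C$, and we obtain $\langle g'ph,v\rangle\le0$.

So no test function strictly separates the compact convex set of distributions $\{g'ph:g\in\mathcal C\}$ from zero. By the Hahn-Banach theorem this set contains zero. Since $p>0$, some $g\in\mathcal C$ satisfies $g'h=0$.

*Step 5: some nonzero $q\in B_1$ satisfies $qh=0$.* If $g$ is not constant, take $q=g'$. Otherwise all signs agree. Replacing $(h,\xi)$ by $(-h,-\xi)$ if needed, assume that they are all $+1$.

Beurling's theorem [17] states that bounded real data on a separated set of upper uniform density below $w/\pi$ can be interpolated in $B_w$. Since $\delta>2\pi$ by (5), we can apply it with $w=1/2$ to $S$ plus one extra point. This gives a nonzero $q_0\in B_{1/2}$ that vanishes on $S$ and has $|q_0|\le1$.

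For real $v\in C_c^\infty$ with $|v|\le1$, both functions $1-q_0^2(1\pm v)$ are certificates. By (8) and (9), $\langle h,pq_0^2v\rangle=0$. Take $q=q_0^2$.

*Step 6: $h=0$.* The distribution $h$ is supported on the real zeros of $q$. Near a zero $\theta_*$ of order $d$, it is a combination of derivatives of $\delta_{\theta_*}$ of order less than $d$. By (8), it annihilates
$$p(\theta)q(\theta)/(\theta-\theta_*)^j,\qquad1\le j\le d.$$
Away from $\theta_*$ these functions are smooth multiples of $q$, so only $\theta_*$ contributes to the pairing. At $\theta_*$ they vanish to the exact orders $d-1,\dots,0$. Hence $h$ vanishes near $\theta_*$. This holds at every zero, contradicting Step 2. ∎

## IV. MARKOV-BERNSTEIN INEQUALITY AND RESOLUTION LIMIT FOR GAUSSIAN ATOMS

Fix $0<\eta<1/2$. All constants in this section depend only on $\eta$. In particular, they do not depend on $T$, on $n$, or on the number of atoms.

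### A. Frequencies inside and outside the droplet

A measure $h$ satisfies $\int a\,dh=0$ exactly when the entire function
$$F(z)=\int e^{z\theta-\theta^2/2}\,dh(\theta)\tag{10}$$
vanishes on $T$. The values $F(iy)$ measure the frequency content of $h$ near the origin. The first lemma shows that a measure invisible to the samples has almost no content inside the droplet.

**Lemma 3.** *There is $\gamma>0$ with the following property. Let $F$ be entire, vanish on $T$, and satisfy*
$$|F(z)|\le(1+|z|^2)\,e^{x^2/(2-\eta/2)}.\tag{11}$$
*If $w=\omega_{1-\eta}(\theta)\ge1/\gamma$ for some $|\theta|\le1$, then $|F(iy)|\le Ce^{-\gamma^2w^2}$ for $|y|\le(1+\gamma)w$.*

*Proof:* Put $m=1-\eta/2$ and $\Phi(z)=x^2/(1+m)+\log(A+|z|^2)$. Choose $A\ge1$ so large that
$$\Delta\Phi\le\frac2{1+m}+\frac4A\le\frac1m.$$
The zeros of $F$ cancel the point masses in (2). So $\log|F|-\Phi+U_m/m$ is subharmonic in $\Omega_m$, and it is nonpositive off $\Omega_m$. The maximum principle gives
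$$|F(iy)|\le(A+y^2)e^{-U_m(iy)}.$$

Define $\gamma$ by $(1+4\gamma)^2(1-\eta)=m$. Choose $D(x_0,R)\subset\Omega_{1-\eta}$ whose closure contains $\theta\pm iw$, so that $R\ge w$. For $|y|\le(1+\gamma)w$,
$$|iy-x_0|\le R+1+\gamma w\le(1+2\gamma)R.$$
Lemma 1 now gives $U_m(iy)\ge2\gamma^2w^2$, and the claim follows. ∎

The second lemma shows that dual functions have almost no content outside the droplet.

**Lemma 4.** *There is $H_0$ such that if $Q\in\mathcal V$, $|Q|\le1$ and $W\ge\max\{\omega_{1+\eta}(0),H_0\}$, then*
$$\psi Q=f+r,\qquad f\in B_W,\qquad\|r\|_\infty+\|r'\|_\infty\le Ce^{-cW^2}.$$

*Proof:* It suffices to prove $|\widehat{\psi Q}(y_0)|\le Ce^{-cy_0^2}$ for $|y_0|\ge W$. We then take for $r$ the inverse Fourier integral over these frequencies.

Put $m=1+\eta/2$ and $\lambda^2=(1+\eta)/m$. Each $z\in\Omega_m$ lies in a disc $D(x_0,R)\subset\Omega_m$ with $x_0$ real. By Lemma 1, $iy_0\notin D(x_0,\lambda R)$. Thus $|z-iy_0|\ge(\lambda-1)|\operatorname{Im}z|$, and therefore
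$$\operatorname{dist}(iy_0,\Omega_m)\ge\varrho:=(1-1/\lambda)|y_0|.$$
Choose $H_0$ so that $\varrho\ge1$.

Write $Q=\sum_tq_te^{t\theta-\theta^2/2}$. Then
$$\widehat{\psi Q}(y_0)=\sum_tq_tF_0(t),\qquad F_0(z)=\sqrt\pi\,e^{(z-iy_0)^2/4}.$$
We replace $F_0$ by a small entire function with the same values on $T$. Put $\alpha=1+\eta/4$, so that
$$|F_0(z)|^2e^{-x^2/\alpha}\le\pi e^{-|z-iy_0|^2/3}.$$
Let $0\le\zeta\le1$ be smooth, zero on $D(iy_0,\varrho/2)$ and one outside $D(iy_0,\varrho)$, with $|\nabla\zeta|\le C$.

Hörmander's theorem [19] states that if $\Phi-\epsilon|z|^2$ is subharmonic on $\mathbb C$, with $\epsilon>0$, then $\bar\partial v=g$ has a solution with
$$\int|v|^2e^{-\Phi}\le\epsilon^{-1}\int|g|^2e^{-\Phi}.$$
Apply it with
$$g=F_0\bar\partial\zeta,\qquad\Phi=\frac{x^2}\alpha-\frac{2U_m}m,\qquad\epsilon=\frac1{2\alpha}-\frac1{2m}.$$
Near $t\in T$, the solution $v$ is holomorphic and $e^{-\Phi}$ is comparable to $|z-t|^{-2}$. Hence $v(t)=0$, and the entire function $F_1=\zeta F_0-v$ agrees with $F_0$ on $T$. Since $U_m\ge0$ everywhere and $U_m=0$ on the support of $g$,
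$$\int|F_1|^2e^{-x^2/\alpha}\,dx\,dy\le Ce^{-\varrho^2/12}.\tag{12}$$

By Bargmann's isometry [20], an entire function for which this integral is finite has the form
$$F_1(z)=\int e^{z\theta-\alpha\theta^2/2}\varphi(\theta)\,d\theta,$$
and the integral in (12) equals $2\pi\sqrt{\pi\alpha}\,\|\varphi\|_2^2$. As $\alpha>1$, the Cauchy-Schwarz inequality gives
$$|\widehat{\psi Q}(y_0)|=\Big|\int Q(\theta)e^{-(\alpha-1)\theta^2/2}\varphi(\theta)\,d\theta\Big|\le Ce^{-\varrho^2/24}.\qquad∎$$

### B. A pointwise Markov-Bernstein inequality

Let $M(\theta)$ be the best constant in
$$|Q'(\theta)|\le M(\theta)\sup_{\mathbb R}|Q|,\qquad Q\in\mathcal V.$$

**Theorem 2.** *There is $C=C(\eta)$ such that, for every finite $T$ and every $\theta\in\mathbb R$,*
$$\omega_{1-\eta}(\theta)-C\le M(\theta)\le\omega_{1+\eta}(\theta)+C.$$

*Proof:* Translate so that $\theta=0$. For $|Q|\le1$, apply Lemma 4 with $W=\max\{\omega_{1+\eta}(0),H_0\}$. By (4),
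$$|Q'(0)|=|(\psi Q)'(0)|\le W(1+\|r\|_\infty)+\|r'\|_\infty\le W+C.$$

For the lower bound, write $M=M(0)$ and $w=\omega_{1-\eta}(0)$. We may assume that $w\ge1/\gamma$ and $M\le w$. By the Hahn-Banach theorem, some measure $\mu$ of norm $M$ satisfies $Q'(0)=\int Q\,d\mu$ on $\mathcal V$. The function
$$F(z)=z-\int e^{z\theta-\theta^2/2}\,d\mu(\theta)$$
vanishes on $T$, and $F/(1+M)$ satisfies (11). Lemma 3 gives
$$w-M\le|F(iw)|\le C(1+w)e^{-\gamma^2w^2}\le C.\qquad∎$$

With Lemma 2, this shows that the best Markov constant for sums of $n$ translates of $\psi$ is $(1+o(1))\sqrt{2n}$. This identifies the asymptotic constant in the uniform first-derivative bound of [9].

### C. Resolution limit

We can now state the main result.

**Theorem 3.** *For each $0<\eta<1/2$ there are a number $H$ and a finite $(1-\eta)2\pi\kappa$-separated set $X\ni0$ such that the following hold for every finite sample set $T$, with real coefficients.*

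1) *Let $S=\{\theta_j\}$ be finite, and put $w_j=\omega_{1-\eta}(\theta_j)$. If $w_j\ge H$ for all $j$ and*
$$|\theta_i-\theta_j|\ge(1+\eta)\frac{2\pi\kappa}{w_j}\qquad\text{for all }i\ne j,\tag{13}$$
*then $S$ is uniquely resolvable.*

2) *If $\theta\in\mathbb R$ and $W\ge\max\{\omega_{1+\eta}(\theta),H\}$, then the $(1-\eta)2\pi\kappa/W$-separated set $\theta+X/W$ is not resolvable.*

3) *For $\theta$ and $W$ as in 2), no resolvable set contains both $\theta$ and another point within $(1-\eta)\pi/W$ of it.*

*Proof:* 1) Let $h\ne0$ satisfy $\int a\,dh=0$. Write $N_l=N_l(h)$ and $A_k=\sum_le^{-|k-l|}N_l$. Let $c_0$ be the constant of Theorem 1 for
$$\delta=2\pi\kappa\,\frac{1+\eta}{1+\eta/2},\qquad b=1+\eta/4.$$
We will show that, for $H\ge\max\{2,1/\gamma\}$ and every integer $k$,
$$E_S(\chi_kh)\ge c_0N_k-CA_k/H.\tag{14}$$
Summing over $k$ gives $E_S(h)\ge(c_0-3C/H)N(h)$. This is positive for large $H$, which proves 1).

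If $S$ misses $(k-1,k+1)$, then $E_S(\chi_kh)=\|\chi_kh\|_{\rm TV}\ge N_k$, and (14) holds. Otherwise translate so that $k=0$. Let $w$ be the largest $w_j$ with $|\theta_j|<1$. By (13), dilation by $w/(1+\eta/2)$ makes $S\cap(-1,1)$ a $\delta$-separated set. The dilation factor is at least one, so it does not decrease $\|\cdot\|_*$.

In the dilated variable, fix a real even Schwartz function $K$ whose transform equals one on $[-b,b]$ and vanishes outside $[-1-\eta/2,1+\eta/2]$. Let $h_0$ be the dilate of $\chi h$. Theorem 1 applies to $h_0-K*h_0$. Adding $K*h_0$ back changes both the excess and $\|\cdot\|_*$ by at most $\|K*h_0\|_1$. Testing $K*h_0$ against bounded functions and undoing the dilation, we get
$$E_S(\chi h)\ge c_0N_0-C\sup_{f\in B_w,\ |f|\le1}\Big|\int\chi f\,dh\Big|.\tag{15}$$

It remains to bound the supremum. Let $F$ be given by (10). It vanishes on $T$, and by (6),
$$|F(z)|\le CA_0(1+|z|^2)\sup_\theta\,(1+\theta^2)e^{|\theta|+x\theta-\theta^2/2}\le CA_0(1+|z|^2)e^{x^2/(2-\eta/2)}.$$
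Thus $|F(iy)|\le CA_0(1+y^2)$ for all $y$. Lemma 3 improves this to $CA_0e^{-\gamma^2w^2}$ for $|y|\le(1+\gamma)w$.

For $f$ as in (15), put $G=f\chi/\psi$. Then
$$|\hat G(y)|\le C\big(1+(|y|-w)_+\big)^{-6}.$$
Indeed, $\|G\|_1\le C$. For $d=|y|-w\ge1$, the function $\chi/\psi\in C_c^\infty$ is within $Cd^{-6}$ in $L^1$ of a Schwartz function with spectrum in $[-d/2,d/2]$, and that function contributes nothing to $\hat G(y)$.

Fourier inversion now gives
$$\Big|\int\chi f\,dh\Big|=\frac1{2\pi}\Big|\int\hat G(y)F(iy)\,dy\Big|\le CA_0\big(we^{-\gamma^2w^2}+w^{-3}\big)\le\frac{CA_0}H.$$
This proves (14).

2) By Definition 3, some finite $(1-\eta)2\pi\kappa$-separated set $X=\{x_j\}$, with some signs $\xi_j$, has no certificate in $B_1$. Translate it so that $0\in X$. By compactness, there is $\epsilon>0$ such that no $g\in B_1$ satisfies
$$|g|\le1+\epsilon,\qquad|g(x_j)-\xi_j|\le\epsilon\quad\text{for all }j.\tag{16}$$
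Take $\theta=0$, and suppose that $Q\in\mathcal V$ is a certificate for $X/W$ with these signs. Write $\psi Q=f+r$ as in Lemma 4, and put $g(x)=f(x/W)\in B_1$. Then $|g|\le1+\|r\|_\infty$ and
$$|g(x_j)-\xi_j|\le1-\psi(x_j/W)+\|r\|_\infty.$$
For large $H$, the function $g$ satisfies (16), a contradiction.

3) By (4), $\arccos g$ is $1$-Lipschitz for $g$ in the unit ball of $B_1$. So such a function needs distance $\pi$ to pass from $1$ to $-1$. By compactness, for some $\epsilon>0$, no $g\in B_1$ with $|g|\le1+\epsilon$ has $g(0)\ge1-\epsilon$ and $g(x)\le-1+\epsilon$ at a point $|x|\le(1-\eta)\pi$. Give the two points opposite signs and argue as in 2). ∎

The two sides of Theorem 3 involve slightly different droplets. Their heights nearly agree over most of the droplet, whatever the sample set. Indeed,
$$\int(\omega_{1+\eta}-\omega_{1-\eta})=2\eta\int\omega,$$
so $\omega_{1+\eta}-\omega_{1-\eta}\le\sqrt\eta\,\omega$ outside a set carrying at most a fraction $2\sqrt\eta$ of $\int\omega$. Some lower bound on the sampling is unavoidable in part 1). With a single sample $t$, even the set $\{\theta\}$ is resolvable only for $\theta=t$.

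We now restore the width $\sigma$.

**Corollary 1.** *For each $0<\eta<1/2$ there are $s_0,L_0,\ell_0,n_0>0$ with the following properties, for real coefficients and finite $S$.*

1) *Let $s\le s_0\sigma$. Suppose that $T$ meets every closed interval of length $s$ lying within $L_0\sigma^2/s$ of a point of $S$. If $S$ is $(1+\eta)2\kappa s$-separated, then it is uniquely resolvable.*

2) *If $s\le s_0\sigma$ and $T$ is $s$-separated, then every real number belongs to a finite $(1-\eta)2\kappa s$-separated set that is not resolvable.*

3) *Let $n\ge n_0$ and $\delta_n=\pi\kappa\sigma\sqrt{2/n}$. For every $T$, every real number belongs to a finite $(1-\eta)\delta_n$-separated set that is not resolvable. If $T\cup S$ lies in an interval of length $\ell_0\sigma\sqrt n$ and $S$ is $(1+\eta)\delta_n$-separated, then $S$ is uniquely resolvable.*

*Proof:* Scale to $\sigma=1$, and apply Lemma 2 and Theorem 3 with $\eta/5$ in place of $\eta$. For the negative statements take $W=(1+\eta/5)(\pi/s+2)$ in 2) and $W=\sqrt{2(1+\eta/5)n}$ in 3). All the bandwidths involved exceed $H$ when $s_0$ is small and $n_0$ is large. ∎

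By (5), under the sampling hypothesis of part 1), a separation of $2.53s$ is sufficient once $\eta$ is small. This is an arbitrarily small fraction of the separation required in [5]–[7]. The results of [7] remain complementary, since they allow very few samples and also treat noise.

## V. CONCLUSIONS

For densely sampled Gaussian atoms with real coefficients, the Markov-Bernstein constant determines the resolution limit from both sides. Up to the slack in Theorems 2 and 3, this constant is the height of the droplet, and the critical separation is that of an ideal low-pass filter with the same cutoff. A separation proportional to the pulse width is therefore not necessary for exact recovery.

These results concern noise-free data. A Gaussian attenuates frequency $w$ by $e^{-\sigma^2w^2/2}$, and we make no claim of stability at separations far below $\sigma$. We have also not determined $\kappa$, although any improvement of (5) transfers directly to Theorem 3. The proof of Theorem 1 uses real signs, and the droplet uses one complex variable, so complex coefficients and higher dimensions remain open.
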